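\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}

\title{Parallel SGD: How much of the noise gets averaged?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $M$ workers run SGD on a quadratic and average their models at random times. Zhang, De Sa, Mitliagkas and R\'e computed the asymptotic variance of the average by solving a coupled system of moment equations. We give a short proof with a single unknown, the gradient variance. Noise that has met an averaging step has had its variance divided by $M$, and further averaging does nothing to it. The formula follows by summing two geometric series. The same argument shows that the limit exists and identifies the step sizes for which it is finite.
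\end{abstract}

\section{Introduction}

A common way to parallelize stochastic gradient descent (SGD) is to give each of $M$ workers a copy of the model and to average the copies from time to time. Schedules range from a single average at the end~\cite{zinkevich} to an average after every step. Zhang, De Sa, Mitliagkas and R\'e~\cite{zhang} showed that the schedule matters even for a quadratic objective, provided that the gradient noise grows with the distance from the optimum. Their main theoretical result~\cite[Lemma~1]{zhang} is an exact formula for the asymptotic variance when averaging occurs with probability $\zeta$ at each step.

Their proof follows two second moments, that of one worker and that of the average. It derives recursions for both, with and without averaging, combines them, and finds the fixed point by inverting a $2\times2$ matrix. It does not address convergence to that fixed point. Guo et al.~\cite[Lemma~2]{guo} carry the same computation over to weighted averages, and we know of no other proof. Work on more general objectives gives upper bounds~\cite{stich,gorbunov} or small-step expansions~\cite{mangold} rather than this identity.

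In this paper, we follow the noise instead of the models. The method has clear precedents. Treating multiplicative noise as a feedback loop on variances is established in control theory; see Bamieh and Filo~\cite[Section~III-A]{bamieh} for time-invariant systems. Paquette et al.~\cite{paquette} and Lee et al.~\cite{lee} use renewal equations to analyze SGD with a single model. The observation that noise older than the last synchronization is reduced by a factor of $M$ appears, for example, in Dahan et al.~\cite{dahan}. We apply these ideas to random averaging, without relying on any result from those papers.
\begin{itemize}
\item We derive the formula of~\cite{zhang} from one scalar equation, with no coupled system to solve.
\item We prove convergence from any square-integrable initialization. Because the equation is scalar with nonnegative coefficients, this takes only a few lines.
\item We show that, when additive noise is present, our step size condition is necessary for the variance to stay bounded.
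\end{itemize}

\section{Formulation}

We work in the model of~\cite{zhang}. The objective is $f(w)=\frac12cw^2$ with $c>0$. A gradient sample at $w$ equals $cw-bw-h$, where $b$ and $h$ are centered with variances $\beta^2$ and $\sigma^2$. The step size is a constant $\alpha>0$, and we write
\[
r\triangleq 1-\alpha c,\qquad \rho\triangleq 1-r^2=\alpha(2c-\alpha c^2).
\]

\textbf{Parallelization.} For $x\in\mathbb{R}^M$, let $\bar x=\frac1M\sum_i x_i$ and $\|x\|^2=\frac1M\sum_i x_i^2$. Averaging is the map $Jx=(\bar x,\dots,\bar x)$, which satisfies $J^2=J$ and $\|Jx\|^2=\bar x^2\le\|x\|^2$. The vector $w_t\in\mathbb{R}^M$ holds the workers' models. In step $t$, every worker makes an SGD update, and then a coin decides whether to average:
\begin{equation}\label{eq:update}
w_{t+1}=A_t\,(r w_t+\alpha\xi_t),\qquad \xi_{i,t}=b_{i,t}w_{i,t}+h_{i,t}.
\end{equation}
Here $A_t=J$ with probability $\zeta\in[0,1]$, and $A_t=I$ otherwise. The vector $w_0$ and all the $b_{i,t}$, $h_{i,t}$ and $A_t$ are independent. We assume $\E\|w_0\|^2<\infty$, so every iterate is square-integrable.

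\subsection{Gradient Variance}

The proof has one unknown sequence.

\begin{definition}
The gradient variance at step $t$, averaged over the workers, is
\begin{equation}\label{eq:v}
v_t\triangleq\E\|\xi_t\|^2=\sigma^2+\beta^2\,\E\|w_t\|^2 .
\end{equation}
\end{definition}

\subsection{Stochastic Averaging Analysis}

The following is Lemma~1 of~\cite{zhang}, with its range of validity made explicit. Appendix~\ref{sec:proof} contains the proof.

\begin{lemma}\label{lem:main}
For $\alpha c<2$, let
\[
\eta=\frac{\zeta}{(1-\zeta)\alpha(2c-\alpha c^2)},\qquad
\theta=\frac{1+\eta M^{-1}}{1+\eta}=\frac1M+\Bigl(1-\frac1M\Bigr)\frac1{1+\eta},
\]
with $\eta=\infty$ and $\theta=1/M$ when $\zeta=1$. If $\alpha c<2$ and $\alpha\beta^2\theta<2c-\alpha c^2$, then
\[
\lim_{t\to\infty}\Var(\bar w_t)
=\frac{\alpha\sigma^2}{M}\bigl(2c-\alpha c^2-\alpha\beta^2\theta\bigr)^{-1}.
\]
For every other step size, $\Var(\bar w_t)\to\infty$ provided that $\sigma>0$.
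\end{lemma}

The proof gives the constants a meaning. If past noise is weighted by how much of it survives the contraction $r$, then $1/(1+\eta)$ is the share that has not yet been averaged. That share counts in full and the rest counts with weight $1/M$, for a total of $\theta$.

The appendix of~\cite{zhang} uses a slightly different timing from its main text: an averaging step replaces a gradient step instead of following it. Appendix~\ref{sec:timing} shows that our proof covers that version too.

\section{Conclusions}

In this model, the averaging rate enters the asymptotic variance only through the share of past noise that is still unaveraged. This share determines how strongly the gradient variance feeds back into itself. A single feedback factor, $\alpha^2\beta^2\theta/\rho$, then gives both the size of the noise ball and the threshold for stability.

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{sec:proof}

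Fix $t$ and let $\Pi_k=A_{t-1}\cdots A_{t-k}$, with $\Pi_0=I$. Unrolling \eqref{eq:update} gives
\begin{equation}\label{eq:unroll}
w_t=r^t\,\Pi_t w_0+\alpha\sum_{k=1}^t r^{k-1}\,\Pi_k\xi_{t-k}.
\end{equation}
Given $w_0$, all the coins, and the samples drawn before step $s$, the coordinates of $\xi_s$ are independent and centered. Hence the terms of \eqref{eq:unroll} are uncorrelated, and $\E\|J\xi_s\|^2=\E\,\bar\xi_s^{\,2}=v_s/M$. Since $\Pi_k$ preserves averages,
\begin{equation}\label{eq:var}
\Var(\bar w_t)=r^{2t}\,\Var(\bar w_0)+\frac{\alpha^2}{M}\sum_{k=1}^t r^{2(k-1)}v_{t-k}.
\end{equation}

It remains to find $\lim v_t$. The map $\Pi_k$ is independent of $\xi_{t-k}$, and it equals $I$ with probability $(1-\zeta)^k$ and $J$ otherwise. Substituting \eqref{eq:unroll} into \eqref{eq:v} therefore gives
\begin{equation}\label{eq:renewal}
\begin{gathered}
v_t=\sigma^2+\varepsilon_t+\sum_{k=1}^t g_k v_{t-k},\\
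g_k=\alpha^2\beta^2r^{2(k-1)}\Bigl[\frac1M+\Bigl(1-\frac1M\Bigr)(1-\zeta)^k\Bigr],
\end{gathered}
\end{equation}
where $0\le\varepsilon_t\le\beta^2r^{2t}\,\E\|w_0\|^2$. For $\alpha c<2$ we have $|r|<1$, and
\[
\sum_{k\ge1}r^{2(k-1)}=\frac1\rho,\qquad
\sum_{k\ge1}r^{2(k-1)}(1-\zeta)^k=\frac{1-\zeta}{\zeta+(1-\zeta)\rho}=\frac1{\rho(1+\eta)}.
\]
Thus $g\triangleq\sum_{k\ge1}g_k=\alpha^2\beta^2\theta/\rho$, and the second hypothesis says that $g<1$.

As $\sigma^2+\varepsilon_t\le v_0$, induction in \eqref{eq:renewal} shows that $v_t\le v_0/(1-g)$ for all $t$. Fatou's lemma then applies to \eqref{eq:renewal} in both directions:
\begin{equation}\label{eq:fatou}
\liminf v_t\ge\sigma^2+g\liminf v_t,\qquad
\limsup v_t\le\sigma^2+g\limsup v_t .
\end{equation}
So $v_t\to\sigma^2/(1-g)$, and dominated convergence in \eqref{eq:var} yields
\[
\Var(\bar w_t)\to\frac{\alpha^2}{M\rho}\cdot\frac{\sigma^2}{1-g}
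=\frac{\alpha\sigma^2}{M}\bigl(2c-\alpha c^2-\alpha\beta^2\theta\bigr)^{-1}.
\]

\textbf{Other step sizes.} Let $\sigma>0$. If $\alpha c\ge2$, then $r^2\ge1$, and \eqref{eq:var} is at least $\alpha^2\sigma^2t/M$. If $\alpha c<2$ and $g\ge1$, then the first inequality in \eqref{eq:fatou}, which needs no upper bound on $v_t$, forces $v_t\to\infty$. In that case \eqref{eq:var} is at least $\alpha^2v_{t-1}/M$ and also diverges. \qed

\section{Averaging in Place of a Gradient Step}\label{sec:timing}

Suppose instead that $w_{t+1}=Jw_t$ with probability $\zeta<1$, and $w_{t+1}=rw_t+\alpha\xi_t$ otherwise. The coefficient $r^{k-1}$ in \eqref{eq:unroll} now depends on the last $k$ coins. It is $0$ if step $t-k$ averaged. Otherwise it is $r^n$, where $n$ counts the gradient steps among the following $k-1$ steps. Its mean square is
\[
m_k=(1-\zeta)\lambda^{k-1},\qquad \lambda=\zeta+(1-\zeta)r^2=1-(1-\zeta)\rho,
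\]
and it still equals $r^{k-1}$ when none of the $k$ steps averaged. Hence \eqref{eq:var} holds with weights $m_k$ in place of $r^{2(k-1)}$ and with an initial term between $0$ and $\lambda^t\,\E\|w_0\|^2$. Likewise, \eqref{eq:renewal} holds with $0\le\varepsilon_t\le\beta^2\lambda^t\,\E\|w_0\|^2$ and
\[
g_k=\alpha^2\beta^2\Bigl[\frac{m_k}{M}+\Bigl(1-\frac1M\Bigr)r^{2(k-1)}(1-\zeta)^k\Bigr].
\]
For $\alpha c<2$ we have $\lambda<1$ and $\sum_k m_k=1/\rho$, so $g$ and the limit are unchanged. The two divergence arguments also carry over, because $m_1=1-\zeta>0$, and $m_k\ge1-\zeta$ for all $k$ when $\alpha c\ge2$.

\end{document}
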